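\documentclass[twocolumn]{autart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\gs}{\mathop{\mathrm{cond}}}
\newcommand{\rad}{\mathop{\mathrm{rad}}}

\begin{document}

\begin{frontmatter}

\title{The Least Average Dwell Time for Cooperative Global Robust Stabilization by Static Laws of Bounded Gain Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Cooperative control, average dwell time, lower bounds, joint spectral radius, nonlinear multi-agent systems.
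\end{keyword}

\begin{abstract}
Liu and Huang gave a sufficient average dwell time for the global stabilization of nonlinear agents that are coupled through switching $\mathcal{M}$ matrices. We determine how far it can be lowered by static time-invariant laws that serve for all chatter bounds and whose slopes at the origin differ by a factor of at most $\kappa$. Over all plants whose zero dynamics have exponential input-to-state stability rate $\lambda$, with no growth condition, the least average dwell time is exactly $2/\lambda$ times the logarithm of an optimized joint spectral radius. For a regular family of matrices, it either vanishes for large $\kappa$ or has exact order $\lambda^{-1}\kappa^{-1/(r-1)}$, where $r$ is an integer defined by Schur complements. With $N$ agents, all but at most $N-1$ shifts of any family by multiples of the identity are regular. The integer $r$ can equal the chromatic number of a prescribed graph, so it is NP-hard to compute. As an application, for followers switching among all spanning trees, a calibration error $\varepsilon>0$ in the link weights gives $r\geq N-O(1/\varepsilon)$, whereas without the error identical laws achieve every positive average dwell time.
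\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns the plant studied by Liu and Huang in \cite{LH}, which is made of $N$ agents
\begin{equation}\label{plant}
\begin{split}
\dot{Z}_{i}&=F_{i}(Z_{i},e_{i},d(t))\\
\dot{e}_{i}&=G_{i}(Z_{i},e_{i},d(t))+b_{i}u_{i},\quad i=1,\dots,N.
\end{split}
\end{equation}
Here $Z_i\in\mathbb{R}^{n_i}$, $e_i,u_i\in\mathbb{R}$, and the piecewise continuous disturbance $d$ ranges over a known compact set. The maps $F_i$, $G_i$ are smooth and vanish when $(Z_i,e_i)=0$. The constant matrix $B=\mathrm{diag}(b_1,\dots,b_N)$ is only known to satisfy $0<b_m\leq b_i\leq b_M$. For $\lambda>0$, let $\Sigma_\lambda$ be the class of such plants that meet the following hypothesis, which is Assumption 1 of \cite{LH}.

\begin{Assumption}\label{A1}
For each $i$ there are a positive definite, radially unbounded $C^1$ function $V_i$, with $\|Z_i\|^2/V_i(Z_i)$ bounded near the origin, and a smooth positive definite function $\pi_i$, such that $\dot V_i\leq-\lambda V_i+\pi_i(e_i)$.
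\end{Assumption}

Agent $i$ measures only the $i$th entry of $y=H_{\sigma(t)}e$. The matrices belong to a family $\cH=\{H_1,\dots,H_{n_0}\}$ of $\mathcal{M}$ matrices, that is, their off-diagonal entries are nonpositive and their spectra lie in the open right half plane. The signal $\sigma$ is piecewise constant. It belongs to $S_{ave}[\tau_d,N_0]$ if it switches at most $N_0+T/\tau_d$ times in every interval $[t,t+T)$ \cite{HM}. As in \cite{LH}, a \emph{law} is a static feedback
\begin{equation}\label{law}
u_i=-k_i(y_i),\qquad k_i\in C^1,\quad k_i(0)=0 .
\end{equation}
It \emph{$\tau_d$-stabilizes} the plant if the origin is globally asymptotically stable for all $d$, all $B$, all chatter bounds $N_0$ and all $\sigma\in S_{ave}[\tau_d,N_0]$. Its \emph{spread} is $\max_i|k_i'(0)|/\min_i|k_i'(0)|$, taken to be infinite if a slope vanishes. A bound on the spread limits neither the size nor the growth of the functions $k_i$.

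\begin{Problem}\label{P1}
Given $\cH$, $\lambda$ and $\kappa\geq1$, find the infimum $\tau^*(\kappa)$ of those $\tau_d>0$ for which every plant in $\Sigma_\lambda$ is $\tau_d$-stabilized by some law of spread at most $\kappa$.
\end{Problem}

Symmetric matrices were treated in \cite{LH0} under a growth condition on $G_i$. Both restrictions were dropped in \cite{LH}, and output feedback systems were considered in \cite{LH2}. The law of \cite{LH} is built independently of $N_0$ and comes with the sufficient condition $\tau_d>\ln\mu_0/\lambda_0$, whose constants depend on the chosen Lyapunov functions. We know of no earlier lower bound for this problem. For a \emph{given} switched system, more is available. Average dwell time stability has been characterized by multiple Lyapunov functions \cite{DT}. For linear systems with two time scales there are sufficient dwell times \cite{BMGD} and two-sided bounds on the Lyapunov exponent \cite{CHMS}. In Problem \ref{P1}, however, the designer chooses how many time scales there are and which agents share them, and a lower bound has to cover every such choice.

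We first prove an exact formula for $\tau^*(\kappa)$ (Theorem \ref{T1}). Below this threshold, a linear plant defeats every law of spread at most $\kappa$, however high its gain. We then attach to $\cH$ an integer $r\leq N$ and show that, if $\cH$ is regular and $r\geq2$,
\begin{equation}\label{order}
c\,\kappa^{-1/(r-1)}\leq\lambda\,\tau^*(\kappa)\leq C\,\kappa^{-1/(r-1)},\qquad\kappa\geq1
\end{equation}
(Theorem \ref{T2}). Thus, for small $\lambda\tau_d$, a spread of order $(\lambda\tau_d)^{-(r-1)}$ is necessary and sufficient. Regularity fails for at most $N-1$ of the shifted families $\cH+\eta I=\{H_p+\eta I\}$. We give examples in which $r$ is a chromatic number, and Section \ref{Application} shows that $r$ is close to $N$ for large tree networks with slightly wrong link weights.

Two difficulties have to be overcome. A linear threshold must be attained for nonlinearities of any growth, and we do this with a Lyapunov function that uses a nearly extremal norm only close to the origin. The lower bound in \eqref{order} needs an averaging argument whose constants do not depend on the gains, and this rests on an estimate for positive systems.

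{\bf Notation.} $\|\cdot\|$ is the maximum norm or its induced norm, $\one$ is the vector of ones, and $\rad(\cdot)$ is the spectral radius. Inequalities between vectors or matrices are entrywise. For a positive diagonal matrix $K$ with entries $K_i$, $\gs(K)=\max_iK_i/\min_iK_i$. Subscripts $\cI,\cJ$ select subvectors and submatrices. We write $Z,e,G$ for the stacked vectors and put $\bar h=\max_p\|H_p\|$. The positive constants $c,C$ may change from line to line. Differential inequalities are meant almost everywhere.

\section{Preliminaries}\label{Preliminary}
We will use the following standard facts; see \cite{BP,HJ}. If $H$ is an $\mathcal{M}$ matrix, so are its principal submatrices, their Schur complements, and $DH$ for positive diagonal $D$. Moreover $H^{-1}\geq0$, and $XH+H^TX$ is positive definite for some positive diagonal $X$. If $A(t)$ is Metzler, that is, nonnegative off the diagonal, its transition matrix is nonnegative and increases with $A$. Each principal block of this transition matrix dominates the transition matrix of the corresponding block of $A$.

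For positive diagonal $D$, an \emph{$n$-product} is a product of $n$ matrices from the bounded set $\{\ex^{-tDH_p}:t\geq0,\ 1\leq p\leq n_0\}$. Let $a_n(D)$ be the supremum of their norms. The sequence $a_n(D)$ is submultiplicative, and
\begin{equation}\label{jsr}
\mu(D)=\inf_{n\geq1}a_n(D)^{1/n}=\sup_{n,\,P}\rad(P)^{1/n}
\end{equation}
is the joint spectral radius of that set. The last supremum is over all $n\geq1$ and all $n$-products $P$, and the second equality is the theorem of Berger and Wang for bounded sets of matrices \cite{BW}. Note that $\mu(D)\geq1$, and that $\mu(kD)=\mu(D)$ for $k>0$. Define
\begin{equation}\label{Lambda}
\ell(K)=\sup_B\ln\mu(BK),\qquad
\Lambda(\kappa)=\inf_{\gs(K)\leq\kappa}\ell(K),
\end{equation}
where $K$ is positive diagonal. Our first lemma is the construction of Rota and Strang \cite{RS}, made uniform in $B$.

\begin{Lemma}\label{L1}
Let $\nu>\ex^{\ell(K)}$. There is $C$ such that, for every $B$, some norms $Q_1,\dots,Q_{n_0}$ satisfy
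\begin{gather*}
\|x\|\leq Q_p(x)\leq C\|x\|,\qquad Q_p(x)\leq\nu Q_q(x),\\
Q_p(\ex^{-tBKH_p}x)\leq Q_p(x)
\end{gather*}
for all $x$, $p$, $q$ and $t\geq0$.
\end{Lemma}
\begin{Proof}
The matrices $\ex^{-tDH_p}$ decay exponentially, locally uniformly in $D$, so each $a_n$ is continuous. For every $B$ there is $n$ with $a_n(BK)<\nu^n$, and this persists near $B$. Compactness and submultiplicativity give $a_n(BK)\leq C\nu^n$ for all $n$ and $B$. Let $Q(x)$ be the supremum of $\nu^{-n}\|Px\|$ over all $n\geq0$ and all $n$-products $P$. Then $Q_p(x)=\sup_{t\geq0}Q(\ex^{-tBKH_p}x)$ lies between $Q(x)$ and $\nu Q(x)$ and has the stated properties.
\end{Proof}

The next norms may jump by a large factor at a switch, but they work for every sign-preserving feedback. Put $\xi_p=(H_p^{-1})^T\one>0$ and
\begin{equation}\label{Mp}
M_p(e)=\sum_{i=1}^N\xi_{pi}\,|(H_pe)_i| .
\end{equation}

\begin{Lemma}\label{L2}
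Let $\dot e=-v+G$, where $v_i$ has the same sign as $y_i=(H_pe)_i$ and vanishes with it. Then
\[
\tfrac{d}{dt}M_p(e)\leq-\|v\|+M_p(G).
\]
\end{Lemma}
\begin{Proof}
The sign pattern of $H_p$ gives $\frac{d}{dt}|y_i|\leq-(H_p|v|)_i+|(H_pG)_i|$, where $|v|$ is taken entrywise. Multiply by $\xi_{pi}$, add, and use $\xi_p^TH_p=\one^T$.
\end{Proof}

We also need the changing supply argument of \cite{ST}. The version in Lemma 2.1 of \cite{LH} gives up half of the rate $\lambda$, which is easily avoided.

\begin{Lemma}\label{L3}
For a plant in $\Sigma_\lambda$ and $0<\lambda'<\lambda$, there are a positive definite, radially unbounded $C^1$ function $\bar V(Z)$ and a nondecreasing function $\varphi\geq0$ such that
\[
\dot{\bar V}\leq-\lambda'\bar V-\|G\|^2+\varphi(\|e\|)\|e\|^2 .
\]
\end{Lemma}
\begin{Proof}
Let $V=\sum_iV_i$, $\pi=\sum_i\pi_i$ and $\theta=(\lambda-\lambda')/2$. By smoothness, some nondecreasing $\varphi_0$ satisfies $\pi(e)\leq\varphi_0(\|e\|)\|e\|^2$ and
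\[
\|G\|^2\leq\varphi_0(\|Z\|)\|Z\|^2+\varphi_0(\|e\|)\|e\|^2 .
\]
The ratio $\|Z\|^2/V$ is bounded on sublevel sets of $V$. Hence there is a continuous, positive, nondecreasing $\psi$ with $\theta\psi(V)V\geq\varphi_0(\|Z\|)\|Z\|^2$. Put $\bar V=\int_0^V\psi(s)ds$, so that $\bar V\leq\psi(V)V$. Whether or not $\pi\leq\theta V$, we have $\psi(V)\pi\leq\theta\psi(V)V+\psi(\pi/\theta)\pi$. Therefore
\[
\dot{\bar V}\leq-\lambda'\bar V-\theta\psi(V)V+\psi(\pi/\theta)\pi ,
\]
and the claim follows.
\end{Proof}

The last lemma bounds the response of a positive system with any number of time scales.

\begin{Lemma}\label{L4}
Let $A(t)$ be a piecewise constant $n\times n$ Metzler matrix with $\|A(t)\|\leq h$, and let $D$ be positive diagonal. Let $\Phi^j(t,s)$ be the transition matrix of the leading $j\times j$ block of $DA(t)$. Suppose that
\begin{equation}\label{diag}
\int_0^t\Phi^j_{jj}(t,s)D_j\,ds\leq g,\qquad t\geq0,\quad1\leq j\leq n.
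\end{equation}
Then the solution of $\dot x=D(A(t)x+\one)$, $x(0)=0$, satisfies $0\leq x\leq R\one$, where $R$ depends only on $n$, $h$ and $g$.
\end{Lemma}
\begin{Proof}
Let $x^j\geq0$ solve the same problem for the leading $j\times j$ block. Assume that $x^{j-1}\leq R_{j-1}\one$, starting with $R_0=0$. The difference $x^j-\mathrm{col}(x^{j-1},0)$ solves the $j$-dimensional linear system with an input in the last coordinate only, namely $D_j(1+\sum_{i<j}A_{ji}x_i^{j-1})$. By \eqref{diag},
\[
x^j_j\leq m_j:=g(1+hR_{j-1}).
\]
The other coordinates of $x^j$ solve the $(j-1)$-dimensional problem with $\one$ replaced by a vector that is at most $(1+hm_j)\one$. So we may take $R_j=\max\{m_j,(1+hm_j)R_{j-1}\}$.
\end{Proof}

\section{Main Result}\label{Result}
We begin with the solution of Problem \ref{P1}.

\begin{Theorem}\label{T1}
For every $\cH$, $\lambda>0$ and $\kappa\geq1$,
\begin{equation}\label{formula}
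\tau^*(\kappa)=2\Lambda(\kappa)/\lambda .
\end{equation}
More precisely, the following hold for $\tau_d>0$.

(i) If $\lambda\tau_d>2\ell(K)$, every plant in $\Sigma_\lambda$ is $\tau_d$-stabilized by a law
\begin{equation}\label{design}
u_i=-K_i\,\rho(y_i)\,y_i,\qquad i=1,\dots,N,
\end{equation}
with a smooth positive function $\rho$ common to all agents.

(ii) If $\lambda\tau_d<2\Lambda(\kappa)$, there are a linear plant in $\Sigma_\lambda$ and $c>0$ with this property. For all large $N_0$, any law of spread at most $\kappa$ that makes the origin stable for all $B$ and all $\sigma\in S_{ave}[\tau_d,N_0]$ has $\max_i|k_i'(0)|\geq\ex^{cN_0}$. In particular, no such law serves for all $N_0$.
\end{Theorem}

\begin{Proof}
Part (i): Take $\nu_1\geq1$ with $M_p\leq\nu_1M_q$ for all $p,q$. Choose $\nu>\ex^{\ell(K)}$, $\epsilon\in(0,1)$ and $\lambda'\in(0,\lambda)$ so that $\bar\mu=(\nu\nu_1^{\epsilon})^2$ satisfies $\ln\bar\mu<\lambda'\tau_d$. With the norms of Lemma \ref{L1}, define
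\begin{equation}\label{W}
W_p(e)=\min\{Q_p(e),1\}^{1-\epsilon}\,M_p(e)^{\epsilon}.
\end{equation}
Then $W_p^2$ is locally Lipschitz, $W_p^2\leq\bar\mu W_q^2$, and
\begin{equation}\label{Wb}
c\min\{\|e\|,\|e\|^\epsilon\}\leq W_p(e)\leq C\|e\| .
\end{equation}
Let $\rho$ be smooth, positive, even, nondecreasing on $[0,\infty)$ and constant on $[0,\bar h]$. The constants in this part depend neither on $\rho$ nor on $B$.

Consider mode $p$ and $e\neq0$. If $Q_p(e)<1$, then $\|y\|\leq\bar h$, so $\dot e=-\rho(0)BKH_pe+G$ and $\frac{d}{dt}Q_p(e)\leq Q_p(G)$. At almost every time with $Q_p(e)\geq1$, the minimum in \eqref{W} has derivative zero. Lemma \ref{L2} applies with $v_i=b_iK_i\rho(y_i)y_i$, and $\|v\|\geq c\rho(c\|e\|)\|e\|$ because $H_p$ is invertible. In both cases we get
\[
\tfrac{d}{dt}\ln W_p\leq C\|G\|/\|e\|-c\rho(c\|e\|).
\]
By \eqref{Wb} and Young's inequality,
\begin{equation}\label{dW}
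\tfrac{d}{dt}W_p^2\leq\|G\|^2+\big(C-c\rho(c\|e\|)\big)W_p^2 .
\end{equation}
This holds also when $e=0$, where the left side vanishes.

Let $U_p=\bar V+W_p^2$, with $\bar V$ from Lemma \ref{L3}. Since $\|e\|^2\leq C(1+\|e\|^2)W_p^2$ by \eqref{Wb}, we obtain, with $s=\|e\|$,
\[
\dot U_p\leq-\lambda'\bar V+\big(C+C(1+s^2)\varphi(s)-c\rho(cs)\big)W_p^2 .
\]
A function $\rho$ of the above kind can be chosen to exceed any given nondecreasing function on $[0,\infty)$. So we can make the coefficient of $W_p^2$ at most $-\lambda'$. Then $\dot U_p\leq-\lambda'U_p$ and $U_p\leq\bar\mu U_q$. As in \cite{HM}, for $\sigma\in S_{ave}[\tau_d,N_0]$ it follows that
\[
U_{\sigma(t)}(t)\leq\bar\mu^{N_0}\,\ex^{-(\lambda'-\ln\bar\mu/\tau_d)t}\,U_{\sigma(0)}(0).
\]
The functions $U_p$ are positive definite and radially unbounded, so (i) is proved.

Part (ii): Choose $a>\lambda/2$ and $\gamma>0$ with $a\tau_d+\gamma<\Lambda(\kappa)$, and take the plant
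\begin{equation}\label{lin}
\dot Z_i=a(e_i-Z_i),\qquad\dot e_i=Z_i+b_iu_i .
\end{equation}
It is in $\Sigma_\lambda$, with $V_i=Z_i^2$ and $\pi_i=a^2e_i^2/(2a-\lambda)$. Consider a law as in (ii), and put $K=\mathrm{diag}(k_i'(0))$ and $D=BK$. The linearized closed loop is
\begin{equation}\label{linz}
\dot Z=a(e-Z),\qquad\dot e=Z-DH_\sigma e .
\end{equation}

We first show that all $K_i$ are positive. Let $\sigma\equiv1$, and suppose that $DH_1$ has an eigenvalue $\zeta$ with $\mathrm{Re}\,\zeta\leq0$. The roots of $(s+a)(s+\zeta)=a$ are eigenvalues of \eqref{linz}. Their sum is $-a-\zeta$, so one of them has $\mathrm{Re}\,s\geq-a/2$. For this root, $s=-\zeta+a/(s+a)$ has positive real part, which contradicts stability. Hence $-DH_1$ is Hurwitz. Take a positive diagonal $X$ such that
\[
(XD^{-1})DH_1+(DH_1)^T(XD^{-1})=XH_1+H_1^TX
\]
is positive definite. By Lyapunov's theorem $XD^{-1}$ is positive definite, so all $K_i>0$. In particular, \eqref{linz} is a Metzler system.

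Write $K=k\hat K$ with $k=\max_iK_i$. Then $\hat K$ lies in the compact set of diagonal matrices with entries in $[1/\kappa,1]$. By \eqref{jsr} and \eqref{Lambda}, for each $\hat K$ in this set there are $B$, $n$ and an $n$-product $P$ for $B\hat K$ with
\begin{equation}\label{burst}
\rad(P)>\ex^{(a\tau_d+\gamma)n}.
\end{equation}
With the same $B$, modes and durations, \eqref{burst} persists near $\hat K$. So we may assume $n\leq\bar n$, where $\bar n$ does not depend on the law. Dividing the durations by $k$ shows that $P$ is also an $n$-product for $BK$.

Let $m=\lfloor(N_0-1)/n\rfloor$ and $T=(mn+1)\tau_d$. For large $N_0$ we have $T\geq2$. Define a periodic signal as follows. In each period, run $m$ times through the modes and durations of $P$, and then hold mode 1 for time $T$. A period has at most $mn+1\leq N_0$ switches and length at least $T$, so the signal is in $S_{ave}[\tau_d,N_0]$.

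Follow a nonnegative solution of \eqref{linz}. The first phase takes $e$ to a vector that is at least $P^me$. Now measure time from the start of the second phase, and put $\omega=b_Mk\bar h$. Then $\dot e_i\geq Z_i-\omega e_i$, so $e_i(t)\geq\ex^{-\omega t}e_i(0)$. Since $\int_0^1\ex^{-\omega t}dt\geq1/(1+\omega)$,
\[
Z_i(t)\geq\frac{a\ex^{-aT}}{1+\omega}\,e_i(0),\qquad1\leq t\leq T.
\]
Integrating over $[T-1,T]$ gives $e_i(T)\geq a\ex^{-aT}(1+\omega)^{-2}e_i(0)$. The monodromy matrix is nonnegative, and its $e$-block dominates $a\ex^{-aT}(1+\omega)^{-2}P^m$. By \eqref{burst}, its spectral radius is at least
\begin{equation}\label{mono}
a\ex^{-a\tau_d}(1+\omega)^{-2}\,\ex^{\gamma mn}.
\end{equation}
The monodromy matrix is the derivative at the origin of the $C^1$ period map of the nonlinear closed loop. Stability therefore forces \eqref{mono} to be at most one. Since $mn\geq N_0-1-\bar n$, this proves (ii). Formula \eqref{formula} follows from (i) and (ii).
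\end{Proof}

\begin{Remark}
The signal in part (ii) shows why high gain does not help. A burst of switches amplifies $e$ by a factor that is independent of the overall gain. The zero dynamics then store part of the result, and they forget it at a rate that high gain does not improve. Part (i) shows that nonlinearities, however fast they grow, add nothing to this obstruction.
\end{Remark}

We now determine how $\tau^*$ depends on $\kappa$. For disjoint sets of agents $\cI\neq\emptyset$ and $\cJ$, consider the Schur complements
\begin{equation}\label{schur}
S_p=(H_p)_{\cI\cI}-(H_p)_{\cI\cJ}\big((H_p)_{\cJ\cJ}\big)^{-1}(H_p)_{\cJ\cI},
\end{equation}
where the last term is absent if $\cJ=\emptyset$. Call $\cI$ a \emph{layer over} $\cJ$ if, for some positive diagonal $K_\cI$, the system
\begin{equation}\label{red}
\dot z=-B_\cI K_\cI S_{\sigma(t)}z
\end{equation}
is exponentially stable, uniformly over all $B$ and all switching signals. A \emph{layering} is an ordered partition $\cI_1,\cI_2,\dots$ of the agents in which each $\cI_l$ is a layer over $\cJ_l=\cI_1\cup\dots\cup\cI_{l-1}$. Let $r(\cH)$ be the least number of layers in a layering. Singletons are layers, so $r(\cH)\leq N$.

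The Schur complements of $H_p+\eta I$ increase entrywise with $\eta$. By comparison, $r(\cH+\eta I)$ is therefore nonincreasing in $\eta$. Put
\[
r=r(\cH),\qquad r_+=\lim_{\eta\downarrow0}r(\cH+\eta I)\leq r,
\]
and call $\cH$ \emph{regular} if $r_+=r$. A monotone function with values in $\{1,\dots,N\}$ has at most $N-1$ jumps. So at most $N-1$ of the families $\cH+\eta I$ of $\mathcal{M}$ matrices fail to be regular.

\begin{Theorem}\label{T2}
There are $c,C>0$, depending only on $\cH$, $b_m$ and $b_M$, such that the following hold.

(i) If $r_+\geq2$, then $\lambda\tau^*(\kappa)\geq c\,\kappa^{-1/(r_+-1)}$ for all $\kappa\geq1$.

(ii) If $r\geq2$, then $\lambda\tau^*(\kappa)\leq C\kappa^{-1/(r-1)}$ for all $\kappa\geq1$. If $r=1$, then $\tau^*(\kappa)=0$ for all large $\kappa$.

In particular, \eqref{order} holds for every regular family with $r\geq2$.
\end{Theorem}

For the lower bound we must extract a layering from any gain matrix with small $\ell(K)$. The next lemma does this one layer at a time. It is essential that the spread within the layer may be as large as a constant times $1/\ell(K)$.

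\begin{Lemma}\label{key}
For each $\eta>0$ there are $L\geq2$ and $c_0>0$, depending only on $\eta$, $\cH$, $b_m$ and $b_M$, with the following property. Let $K$ be positive diagonal, let $\cI\neq\emptyset$ and $\cJ$ be disjoint, and let $\overline K$, $\underline K$ be the largest and smallest $K_i$ with $i\in\cI$. If
\begin{equation}\label{hyp}
K_j\geq L\overline K\ \ (j\in\cJ),\qquad\ell(K)\,\overline K/\underline K\leq c_0,
\end{equation}
then $\cI$ is a layer over $\cJ$ for the family $\cH+\eta I$.
\end{Lemma}

\begin{Proof}
Let $\delta\in(0,1]$ be fixed later, and put
\[
c_0=\frac{\min\{1,\eta b_m\delta\}}{2n_0},\qquad\Delta=\delta/\overline K .
\]
Let $\tilde H_p$ be the principal submatrix of $H_p+\eta I$ on $\cI\cup\cJ$, and let $S_p$ denote the Schur complement \eqref{schur} formed from $\tilde H_p$. Fix $B$ and an arbitrary signal $\sigma$, and let $D$ be the restriction of $BK$ to $\cI\cup\cJ$. Define a second signal $\hat\sigma$ as follows. On each step $[n\Delta,(n+1)\Delta)$, it runs through the modes $1,\dots,n_0$ in order, spending in each the same total time as $\sigma$. Let
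\begin{equation}\label{forced}
\dot x=D(\one-\tilde H_{\hat\sigma(t)}x),\qquad x(0)=0 .
\end{equation}
Below, $R$ and $C$ depend only on $\eta$, $\cH$, $b_m$ and $b_M$. In particular, they do not depend on $\delta$ or $L$.

\emph{Step 1: $0\leq x\leq R\one$.} Number the agents of $\cI\cup\cJ$ so that their gains $K_j$ are nonincreasing. We apply Lemma \ref{L4} with $A=-\tilde H_{\hat\sigma}$. Let $\Phi$ be the transition matrix of the full unshifted system $\dot e=-BKH_{\hat\sigma}e$. The first $j$ diagonal entries of $D$ are at least $b_mK_j$, so comparison gives
\[
\Phi^j_{jj}(t,s)\leq\ex^{-\eta b_mK_j(t-s)}\,\Phi_{jj}(t,s).
\]
The matrix $\Phi(t,s)$ is a product of at most $n_0((t-s)/\Delta+2)$ exponentials. A diagonal entry of a nonnegative matrix is at most its spectral radius. Hence, by \eqref{jsr},
\[
\ln\Phi_{jj}(t,s)\leq n_0\,\ell(K)\big((t-s)/\Delta+2\big).
\]
By \eqref{hyp} and the choice of $c_0$, we have $2n_0\ell(K)\leq1$ and $n_0\ell(K)/\Delta\leq\eta b_m\underline K/2\leq\eta b_mK_j/2$. Thus
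\[
\Phi^j_{jj}(t,s)\leq3\,\ex^{-\eta b_mK_j(t-s)/2},
\]
and \eqref{diag} holds with $g=6b_M/(\eta b_m)$.

\emph{Step 2: comparison with \eqref{red}.} Put $Y_p=-(\tilde H_p)_{\cI\cJ}((\tilde H_p)_{\cJ\cJ})^{-1}\geq0$. Solving the $\cJ$-rows of \eqref{forced} for $x_\cJ$ and substituting in the $\cI$-rows gives
\begin{equation}\label{elim}
D_\cI^{-1}\dot x_\cI=\one-S_{\hat\sigma}x_\cI+Y_{\hat\sigma}\one-Y_{\hat\sigma}D_\cJ^{-1}\dot x_\cJ .
\end{equation}
The last two terms are absent if $\cJ=\emptyset$. Let $z_n=x_\cI(n\Delta)$, and let $\bar S_n$ be the average of $S_\sigma$ over step $n$. This is also the average of $S_{\hat\sigma}$.

By Step 1, $x_\cI$ stays within $C\overline K\Delta=C\delta$ of $z_n$ during step $n$. The step consists of at most $n_0$ intervals on which $Y_{\hat\sigma}$ is constant. So the integral of the last term of \eqref{elim} over the step has norm at most $C/(L\overline K)=C\Delta/(\delta L)$. Dropping the nonnegative term $Y_{\hat\sigma}\one$, we obtain
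\[
D_\cI^{-1}(z_{n+1}-z_n)\geq\Delta\Big[\Big(1-C\delta-\frac{C}{\delta L}\Big)\one-\bar S_nz_n\Big].
\]
Let $\Psi_n\geq0$ be the transition matrix of \eqref{red} over step $n$ under the original signal $\sigma$. The solution of \eqref{red} that starts from $z_n$ also stays within $C\delta$ of $z_n$ during the step. Hence
\[
D_\cI^{-1}(\Psi_nz_n-z_n)\leq\Delta\big[C\delta\one-\bar S_nz_n\big].
\]
Now fix $\delta$, and then $L\geq2$, so that $2C\delta+C/(\delta L)\leq1/2$. Subtracting the two estimates gives
\begin{equation}\label{super}
z_{n+1}\geq\Psi_nz_n+\beta\one,\qquad\beta=\Delta b_m\underline K/2 .
\end{equation}

\emph{Step 3: decay.} By \eqref{super} and Step 1, $z_1\geq\beta\one$ and $\Psi_nz_n\leq(1-\beta/R)z_{n+1}$. By induction,
\[
\Psi_n\cdots\Psi_1\one\leq(R/\beta)(1-\beta/R)^n\one .
\]
The numbers $\beta$, $\Delta$, $R$ do not depend on $B$ or $\sigma$, and the transition matrices of \eqref{red} over intervals of length at most $\Delta$ are uniformly bounded. So \eqref{red} is uniformly exponentially stable.
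\end{Proof}

\noindent{\em Proof of Theorem \ref{T2}:\/}
By Theorem \ref{T1}, it suffices to estimate $\Lambda(\kappa)$.

Part (i): Fix $\eta>0$ with $r(\cH+\eta I)=r_+$, and take $L$, $c_0$ from Lemma \ref{key}. Let $K$ be any positive diagonal matrix, let $\epsilon>\ell(K)$, and put $\Theta=c_0/(\epsilon L^N)$. We claim that $\gs(K)\geq\Theta^{r_+-1}$. This is trivial if $\Theta\leq1$, so assume $\Theta>1$.

List the agents by nonincreasing gain, and cut the list wherever two consecutive gains have ratio at least $L$. Each resulting cluster has spread at most $L^N<c_0/\epsilon$. Starting from the top, merge consecutive clusters into a group for as long as its spread remains at most $c_0/\epsilon$, and then begin a new group. By Lemma \ref{key}, the groups form a layering for $\cH+\eta I$, so there are at least $r_+$ of them. The largest gain of a group exceeds $c_0/\epsilon$ times the smallest gain of the next cluster. It therefore exceeds $\Theta$ times the largest gain of the next group, which proves the claim. Letting $\epsilon\downarrow\ell(K)$, we conclude that
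\begin{equation}\label{low}
\ell(K)\geq c_0L^{-N}\,\gs(K)^{-1/(r_+-1)} .
\end{equation}

Part (ii): If $r=1$, all products for the gain $K$ of the single layer are bounded, so $\ell(K)=0$. Let $r\geq2$, and take a layering $\cI_1,\dots,\cI_r$ with gains $K^l$ and Schur complements $S^l_p$. For $0<\theta\leq1$, let $K$ equal $\theta^{l-1}K^l$ on $\cI_l$, and put $D=BK$. Separating diagonal gains in this way goes back to Fisher and Fuller \cite{FF}. The constants below do not depend on $\theta$ or $B$.

Let $\gamma>0$ be a common decay rate of the $r$ systems \eqref{red} with gains $K^l$. Let $|z|_l$ be the supremum of $\ex^{\gamma t}\|z(t)\|$ over all $t\geq0$ and all solutions of the $l$th system with $z(0)=z$. This norm lies between $\|z\|$ and $C\|z\|$, and it decays at rate $\gamma$ in every mode of that system.

Consider $\dot e=-Dy$ with $y=H_pe$, and write $e^l=e_{\cI_l}$. Eliminating $e_{\cJ_l}$ shows that $y_{\cI_l}-S^l_pe^l$ is a linear function of $y_{\cJ_l},e^{l+1},\dots,e^r$, with coefficients determined by $H_p$. Hence
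\[
\tfrac{d}{dt}|e^l|_l\leq\theta^{l-1}\Big(-\gamma|e^l|_l+C_1\max_{j>l}|e^j|_j+C_1\|y_{\cJ_l}\|\Big),
\]
where empty terms are zero. Let $w=\max\{1,C_1/\gamma\}$ and $Q(e)=\max_lw^l|e^l|_l$. For an index $l$ that attains this maximum, the first two terms in the bracket have a nonpositive sum. Also $\theta^{l-1}\|y_{\cJ_l}\|\leq C\theta\|Dy\|$, since the gains on $\cJ_l$ are at least $c\theta^{l-2}$. Therefore $\frac{d}{dt}Q(e)\leq C_2\theta\|Dy\|$.

By Lemma \ref{L2}, the norm $Q+C_2\theta M_p$ is nonincreasing in mode $p$. It lies between $Q$ and $(1+C_3\theta)Q$. So each $\ex^{-tDH_p}$ expands $Q$ by a factor of at most $1+C_3\theta$, and $\ell(K)\leq C_3\theta$. Finally, $\gs(K)\leq\kappa_0\theta^{-(r-1)}$ for a constant $\kappa_0$. For $\kappa\geq\kappa_0$ take $\theta=(\kappa_0/\kappa)^{1/(r-1)}$, and for $\kappa<\kappa_0$ use $\Lambda(\kappa)\leq\Lambda(1)<\infty$. \hfill$\Box$\par

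\begin{Remark}\label{abs}
The lower bound also applies to the size of the gains. Let $r_+\geq2$, and let a law $\tau_d$-stabilize \eqref{lin} with $a=\lambda$. The argument leading to \eqref{mono} shows that $\ell(K)\leq\lambda\tau_d$. Moreover, the $(Z_i,e_i)$-block of the Metzler system \eqref{linz} cannot have a positive eigenvalue, which gives $b_mK_i\bar h\geq1$ for all $i$. By \eqref{low},
\[
\max_ik_i'(0)\geq c\,(\lambda\tau_d)^{-(r_+-1)} .
\]
For fixed $\tau_d$ this is unbounded as $\lambda\to0$. Thus the rate in Assumption \ref{A1} matters for the problem itself, and not only for the method of \cite{LH}.
\end{Remark}

In the examples we use the following test.

\begin{Remark}\label{test}
The set $\cI$ is not a layer over $\cJ$ if some convex combination $\bar S$ of the $S_p$ satisfies $\bar Sv\leq0$ for a nonzero $v\geq0$. Indeed, then $\ex^{-tD\bar S}v\geq v$ for all $t\geq0$ and all positive diagonal $D$. By the Lie product formula, $\ex^{-tD\bar S}$ is a limit of transition matrices of $\dot z=-DS_\sigma z$ over $[0,t]$. Only the rows in the support of $v$ need checking. Since $S_p\leq(H_p)_{\cI\cI}$, it also suffices to verify the inequality for the principal submatrices.
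\end{Remark}

\begin{Example}\label{E1}
Let $H_1=I-3U$ and $H_2=H_1^T$, where $U$ has ones strictly above the diagonal and zeros elsewhere. For $0\leq\eta\leq1/2$, apply Remark \ref{test} to the average of the two shifted modes and the indicator vector of two agents. It shows that all layers are singletons, so $r_+=r=N$. Two modes thus suffice to force a spread of order $(\lambda\tau_d)^{-(N-1)}$, the largest order that Theorem \ref{T2} allows.

Now let $N=2$ and $b_m=b_M=1$. The set of matrices $\ex^{-tH_p}$ is closed under transposition, so $\mu(I)$ is the supremum of their Euclidean operator norms. Thus $\ln\mu(I)=\max_{t\geq0}\,(\mathrm{arsinh}(3t/2)-t)$, and
\[
\tau^*(1)=\frac2\lambda\Big(\ln\frac{3+\sqrt5}{2}-\frac{\sqrt5}{3}\Big)\approx\frac{0.434}{\lambda}.
\]
If $3U$ is replaced by $2U$, the same computation gives $\tau^*(1)=0$, although Remark \ref{test} still gives $r=2$. So $r_+$ cannot be replaced by $r$ in Theorem \ref{T2}(i).
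\end{Example}

\begin{Example}\label{E2}
Let $\Gamma$ be a simple graph on the agents with at least one edge. For each ordered pair $(i,j)$ of adjacent vertices take the mode $I-3E_{ij}$, where $E_{ij}$ is a matrix unit. Each mode has only one nonzero off-diagonal entry, so its Schur complements are its principal submatrices, also after a shift. For $0\leq\eta\leq1/2$, an independent set is therefore a layer over any $\cJ$. A set containing an edge is not, by Remark \ref{test}. Hence the family is regular, $r$ is the chromatic number $\chi(\Gamma)$, and $\lambda\tau^*(\kappa)$ has exact order $\kappa^{-1/(\chi(\Gamma)-1)}$. Since the chromatic number is NP-hard to compute \cite{Karp}, so is the exponent in \eqref{order}.
\end{Example}

\section{An Application}\label{Application}
In leader-following problems, $H_p$ comes from a digraph in which the leader reaches every follower, and then $H_p\one\geq0$. This gives $\|\ex^{-tDH_p}\|\leq1$, so $\tau^*(1)=0$ by Theorem \ref{T1}. For instance, in the Lorenz example of \cite{LH}, where $\tau_d>2.72$ is required, any prescribed $\tau_d>0$ is achieved by suitable identical laws. We now show that, in large networks, this conclusion depends on the link weights being accurate.

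Let the leader be node 0, at rest at $e_0=0$. Let the modes be all spanning trees on $\{0,1,\dots,N\}$ rooted at the leader. Suppose that follower $i$, whose current parent is $j$, measures
\begin{equation}\label{cal}
y_i=e_i-(1+\varepsilon)e_j ,
\end{equation}
where $\varepsilon\geq0$ is a calibration error. Then $H_p=I-(1+\varepsilon)A_p$, where $(A_p)_{ij}=1$ if follower $j$ is the parent of $i$, and $(A_p)_{ij}=0$ otherwise. Each $A_p$ is nilpotent, so $H_p$ is an $\mathcal{M}$ matrix whose eigenvalues all equal one, whatever $\varepsilon$ is.

\begin{Theorem}\label{T3}
Let $\varepsilon>0$, $q=\lceil2/\varepsilon\rceil$ and $N\geq3q$. For the family defined by \eqref{cal}, $r_+\geq N-3q+3$. Hence there is $c>0$, depending only on $N$, $\varepsilon$, $b_m$ and $b_M$, such that
\[
\lambda\tau^*(\kappa)\geq c\,\kappa^{-1/(N-3q+2)},\qquad\kappa\geq1 .
\]
\end{Theorem}

\begin{Proof}
Put $g=1+\varepsilon/2\geq1+1/q$, and define $\eta>0$ by $(1+\eta)g=1+\varepsilon$. Then $H_p+\eta I=(1+\eta)(I-gA_p)$. Since $r_+\geq r(\cH+\eta I)$, it suffices to bound the number of layers for the family $\{I-gA_p\}$.

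First, no layer has $2q$ or more agents. Suppose otherwise, and label $2q$ of them $(s,m)$, with $s\in\{1,2\}$ and $1\leq m\leq q$. For each $s$, form the tree that contains the path $0\to(s,1)\to\dots\to(s,q)$, attaches every $(3-s,m)$ to $(s,q)$, and attaches all other followers to the leader. Let $\bar A$ be the average of the two matrices $A_p$ so obtained. Put $v_{(s,m)}=1-2^{-m}$, and let $v$ be zero elsewhere. Then
\[
(\bar Av)_{(s,m)}=1-2^{-m}-2^{-q-1}\geq(1-2^{-q})\,v_{(s,m)} .
\]
Since $2^q\geq q+1$, we have $g(1-2^{-q})\geq1$. Thus $(I-g\bar A)v\leq0$, contrary to Remark \ref{test}.

Second, if $|\cJ|\geq q$, every layer over $\cJ$ is a singleton. Suppose that it contains two agents $i\neq j$. Take the tree with a path from the leader to $j$, then through all of $\cJ$, and then to $i$, with all other followers attached to the leader. Its Schur complement has unit diagonal, and its $(i,j)$ entry is $-g^{|\cJ|+1}\leq-2$. Average it with the Schur complement obtained by exchanging $i$ and $j$. The indicator vector of $\{i,j\}$ then contradicts Remark \ref{test}.

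In any layering, the layers $\cI_l$ with $|\cJ_l|\leq q-1$ therefore cover at most $(q-1)+(2q-1)$ agents, and there is at least one such layer. All other layers are singletons. So there are at least $N-3q+3$ layers, and Theorem \ref{T2}(i) completes the proof.
\end{Proof}

\section{Conclusion}
For static laws of bounded spread, the least average dwell time in the problem of Liu and Huang is determined by the rate of the zero dynamics and a joint spectral radius, and it does not depend on the growth of the nonlinearities. For regular families that need $r\geq2$ layers, reaching a small average dwell time $\tau_d$ takes a spread of exact order $(\lambda\tau_d)^{-(r-1)}$. The exponent is NP-hard to compute, and it is nearly maximal for large, slightly miscalibrated tree networks. For families that are not regular, the formula of Theorem \ref{T1} still holds, but the bounds of Theorem \ref{T2} do not match. Dynamic and time-varying laws are not covered by our lower bounds.

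\end{document}
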